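# MONTE CARLO APPROXIMATIONS OF BAYES ESTIMATION PROBLEMS IN BANACH SPACES: THE ROLE OF REFLEXIVITY

Claude

*Autonomous unpublished manuscript*

**Summary**

Berger and Salinetti proved that importance sampling approximations of the Bayes risk converge for losses $\Phi(\|a-\theta\|)$ on $\mathbb R^q$. We determine when this remains true in a separable Banach space, for $\Phi$ finite, nondecreasing and lower semicontinuous. Convergence holds for all posteriors under all equivalent norms if and only if either the space is reflexive, or $\Phi$ is continuous on $(0,\infty)$ and $\Phi(t+1)/(1+\Phi(t))$ is bounded. In every other case there is a norm and a posterior for which no importance function gives convergence. Under the growth condition alone, convergence holds in $C[0,1]$ and $c_0$, and in every space when the posterior has a density with respect to a log-concave prior. For the 0–1 loss it fails in a hyperplane of $c_0$ and in a hyperplane of $\ell_1$, with their usual norms.

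**Keywords:** Bayes risk, importance sampling, convergence of infima, credible balls, reflexive Banach spaces.

## 1. Introduction and Problem Setting

Let the parameter space and the action space be the same real separable Banach space $X$, and let $\Pi$, the posterior, be a Borel probability measure on $X$. Throughout, $\Phi:[0,\infty)\to[0,\infty)$ is nondecreasing and lower semicontinuous, that is, left continuous. The Bayes risk of the estimation problem is

$$v=\inf_{a\in X}f(a),\qquad f(a)=\int\Phi(\|a-\theta\|)\,\Pi(d\theta).\tag{1.1}$$

A basic case is the *0–1 loss* $\Phi=1_{(r,\infty)}$ with $r>0$. Then $1-v$ is the supremum of the posterior probabilities of closed balls of radius $r$. For the supremum norm these balls are simultaneous credible bands.

Importance sampling uses independent draws $\theta_1,\theta_2,\dots$ from a probability measure $P$ with $\Pi\ll P$. With $w=d\Pi/dP$, it replaces $f$ by

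$$f_n(a)=\frac1n\sum_{i=1}^n\Phi(\|a-\theta_i\|)\,w(\theta_i).\tag{1.2}$$

The property to be studied is

$$\inf_{a\in X}f_n(a)\to v\quad\text{a.s.},\tag{1.3}$$

where a.s. means outside a null set. Berger and Salinetti [2, Theorem 3.15] proved (1.3) for $X=\mathbb R^q$, for $w$ bounded and lower semicontinuous, under the condition

$$f(0)<\lim_{t\to\infty}\Phi(t).\tag{1.4}$$

Their argument works for any norm on $\mathbb R^q$, but it uses the compactness of balls, which is lost when the parameter is a function or a sequence. This suggests the following question: *for which spaces $X$ and which functions $\Phi$ does their theorem remain true, whatever equivalent norm is used to measure the error?*

The answer involves two conditions on $\Phi$:

**R1** $\Phi$ is continuous on $(0,\infty)$;

**R2** there is a constant $C$ such that $\Phi(t+1)\le C(1+\Phi(t))$ for all $t\ge0$.

We prove in Theorem 3.8 that the theorem remains true if and only if $X$ is reflexive or $\Phi$ satisfies both R1 and R2. Thus power and exponential losses can be used in every space. On the other hand, convergence under all equivalent norms for the 0–1 loss alone, or for $\Phi(t)=e^{t^2}$ alone, characterizes reflexivity. The failure can be severe: the approximation may report a ball of probability one at every sample size, while no ball of that radius has posterior probability above a prescribed $\varepsilon>0$.

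For continuous losses, strong laws in infinite dimension belong to the theory of $k$-means and Fréchet means [4], [6], [10]. The sufficiency part of Theorem 3.8 uses arguments of the kind familiar there; the main new point is necessity. Earlier negative results concern other properties. Uniform convergence of measures over balls can fail [14], but it is not needed for (1.3). Optimal actions can fail to exist: see [5] for best approximation by constants and [9], [13] for balls of maximal probability. The closest geometric result is Konyagin's theorem [8] that every nonreflexive space can be renormed so that three points have no Chebyshev centre. A finitely supported posterior always satisfies (1.3), however, so a different construction is required. Ours is related in spirit to the characterization of reflexivity by translates of convex sets in [12].

Section 2 compares the approximations with the Bayes problem in the bidual $X^{**}$ and derives sufficient conditions. Section 3 proves the characterization. Section 4 considers a fixed norm and some classical spaces. No condition on $w$ is imposed anywhere.

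## 2. Convergence of Infima and the Bidual Problem

Formulas (1.1) and (1.2) also define $f(z)$ and $f_n(z)$ for $z\in X^{**}$. Put

$$v^{**}=\inf_{z\in X^{**}}f(z)\le v.$$

The notation $\inf f_n$ always refers to the infimum over $X$. The following form of local reflexivity goes back to Lindenstrauss [11].

**2.1 Lemma:** *For every $z\in X^{**}$ there is a bounded sequence $\{a_k\}$ in $X$ such that $\limsup_k\|a_k-\theta\|\le\|z-\theta\|$ for all $\theta\in X$.*

**Proof:** Let $x_1,\dots,x_k\in X$, $r_i=\|z-x_i\|$ and $\eta>0$. We claim that the open balls of $X$ with centres $x_i$ and radii $r_i+\eta$ have a common point. Otherwise their product is disjoint from the diagonal of $X^k$. By separation there are $g_i\in X^*$, not all zero, with

$$\sum g_i=0,\qquad \sum g_i(x_i)\ge\sum(r_i+\eta)\|g_i\|.$$

But $\sum g_i(x_i)=\sum(x_i-z)(g_i)\le\sum r_i\|g_i\|$, a contradiction. Now apply the claim, with $\eta=1/k$, to the first $k$ terms of a dense sequence. ∎

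The next result identifies $v^{**}$ as the lower semicontinuous envelope of the Bayes risk for weak convergence of the posterior.

**2.2 Proposition:** (i) *If finite measures $\Pi_n$ satisfy $\liminf\Pi_n(O)\ge\Pi(O)$ for every open set $O$, then*

$$\liminf_{n\to\infty}\ \inf_{a\in X}\int\Phi(\|a-\theta\|)\,\Pi_n(d\theta)\ge v^{**}.$$

(ii) *For every $z\in X^{**}$ there are probability measures converging weakly to $\Pi$ whose Bayes risks over $X$ are at most $f(z)$.*

**Proof:** (i) Suppose that the lower limit $\ell$ is finite. Passing to a subsequence, choose $a_n\in X$ with $\int\Phi(d_n)\,d\Pi_n\to\ell$, where $d_n(\theta)=\|a_n-\theta\|$.

If $\{a_n\}$ is unbounded, then $\ell\ge\Phi(t)\,\Pi(\|\theta\|<\rho)$ for all $t$ and $\rho$. Hence $\ell\ge\sup\Phi\ge v^{**}$.

If $\{a_n\}$ is bounded, a further subsequence of the 1-Lipschitz functions $d_n$ converges pointwise to a function $d$. A weak\* cluster point $z\in X^{**}$ of the corresponding $a_n$ satisfies $\|z-\theta\|\le d(\theta)$ for all $\theta$. The functions $d^{(k)}=\inf_{n\ge k}d_n$ are 1-Lipschitz, so the sets $\{\Phi(d^{(k)})>t\}$ are open. Fatou's lemma in the variable $t$ gives

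$$\ell\ge\liminf_n\int\Phi(d^{(k)})\,d\Pi_n\ge\int\Phi(d^{(k)})\,d\Pi .$$

Since $d^{(k)}\uparrow d$ and $\Phi$ is left continuous, we get $\ell\ge\int\Phi(d)\,d\Pi\ge f(z)\ge v^{**}$.

(ii) Take $a_k$ from Lemma 2.1, and move each $\theta$ towards $a_k$ by the distance $(\|a_k-\theta\|-\|z-\theta\|)^+$. This distance tends to zero, so the images of $\Pi$ converge weakly to $\Pi$. Under the $k$th image the action $a_k$ has risk at most $f(z)$. ∎

**2.3 Theorem:** *For every $\Pi$ and $P$, almost surely*

$$v^{**}\le\liminf_{n\to\infty}\inf f_n\le\limsup_{n\to\infty}\inf f_n\le v .$$

*If $\Phi$ satisfies* R1, *then $\inf f_n\to v^{**}$ a.s.*

**Proof:** Let $\Pi_n=n^{-1}\sum_{i\le n}w(\theta_i)\delta_{\theta_i}$. By the strong law, a.s. $\Pi_n(O)\to\Pi(O)$ for all finite unions $O$ of members of a countable base. Every open set is an increasing union of such sets, so Proposition 2.2(i) gives the first inequality. The last one follows from the strong law along a minimizing sequence for $f$ in $X$.

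Assume R1, and let $z\in X^{**}\setminus X$. The numbers $\|z-\theta_i\|$ are positive, hence continuity points of $\Phi$. Lemma 2.1 then gives $\inf f_n\le f_n(z)$, an inequality which is trivial for $z\in X$. The strong law along a minimizing sequence in $X^{**}$ yields $\limsup\inf f_n\le v^{**}$. ∎

Thus, for a continuous loss, the Monte Carlo method computes the Bayes risk of the bidual problem. For any loss, $v^{**}=v$ implies (1.3).

Recall that a probability measure $\gamma$ is *log-concave* if $\gamma(C)\ge\gamma(C_0)^{1-t}\gamma(C_1)^t$ whenever $0<t<1$ and the Borel sets satisfy $C\supset(1-t)C_0+tC_1$. Gaussian measures are log-concave [3].

**2.4 Theorem:** *In each of the following cases $v^{**}=v$, and so* (1.3) *holds for every $P$:*

(a) *there is a norm-one projection of $X^{**}$ onto $X$, as in reflexive spaces, dual spaces and $L^1$;*

(b) *$\Phi$ satisfies* R1 *and* R2;

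(c) *$\Phi$ satisfies* R2 *and $\Pi\ll\gamma$ for some log-concave probability measure $\gamma$.*

**Proof:** Fix $z\in X^{**}\setminus X$ with $f(z)<\infty$, and write $\psi(\theta)=\|z-\theta\|$. We must show that $v\le f(z)$. In case (a) the projection $Q$ gives $\|Qz-\theta\|\le\psi(\theta)$, which suffices.

Under R2 the function $\Phi(\psi+c)$ is integrable for every constant $c\ge0$. Lemma 2.1 and the reverse Fatou lemma therefore give

$$v\le\int\Phi_+(\|z'-\theta\|)\,\Pi(d\theta)\qquad\text{for all }z'\in X^{**},\tag{2.5}$$

where $\Phi_+(t)=\lim_{s\downarrow t}\Phi(s)$. Taking $z'=z$ proves (b), since $\psi>0$.

For (c), let $r_0$ be the $\gamma$-essential infimum of $\psi$. Then $r_0\ge\operatorname{dist}(z,X)>0$. Since $\psi$ is convex, the function $r\mapsto\gamma(\psi\le r)$ is log-concave, and hence continuous on $(r_0,\infty)$. Put $S=\{\psi\le r_0\}$. As $\Phi$ has at most countably many jumps, it is continuous at $\psi(\theta)$ for almost every $\theta\notin S$. If $\gamma(S)=0$, we conclude from (2.5) with $z'=z$.

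Otherwise choose $x\in X$ such that $S'=\{\theta\in S:\|\theta-x\|\le r_0/2\}$ has positive $\gamma$-measure. Put

$$z_t=(1-t)z+tx,\qquad S_t=\{\theta\in S:\ \|z_t-\theta\|\le(1-t/2)r_0\}.$$

The set $S$ is convex, so $S_t\supset(1-t)S+tS'$. Hence $\gamma(S_t)\ge\gamma(S)^{1-t}\gamma(S')^t\to\gamma(S)$ as $t\downarrow0$, and therefore $\Pi(S\setminus S_t)\to0$.

Almost everywhere on $S_t$ we have $\Phi_+(\|z_t-\theta\|)\le\Phi(r_0)=\Phi(\psi(\theta))$. Almost everywhere outside $S$ we have $\Phi_+(\|z_t-\theta\|)\to\Phi(\psi(\theta))$. Dominated convergence in (2.5), with $z'=z_t$, gives $v\le f(z)$. ∎

With no further assumption, failure is confined to exceptional scales.

**2.6 Proposition:** *Given $X$, $\Phi$ and $\Pi$, for all $s>0$ outside a countable set the loss $\Phi(s\|a-\theta\|)$ satisfies* (1.3) *for every $P$.*

**Proof:** Let $v(s)$ and $v^{**}(s)$ be the two Bayes risks for this loss. The function $v(s)$ is nondecreasing, so it is enough to prove $v(s')\le v^{**}(s)$ for $0<s'<s$.

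Let $z\in X^{**}\setminus X$ have finite risk at scale $s$. Put $\psi=\|z-\cdot\|$ and take $a_k$ from Lemma 2.1. For each $\theta$ we eventually have $s'\|a_k-\theta\|\le s\psi(\theta)$. Since $\{a_k\}$ is bounded and $s'<s$, there is also a constant $c$ with $s'\|a_k-\theta\|\le\max\{s\psi(\theta),c\}$ for all $k$ and $\theta$. The reverse Fatou lemma gives $v(s')\le\int\Phi(s\psi)\,d\Pi$. For $z\in X$ this inequality is immediate. ∎

## 3. Monte Carlo Approximations in Nonreflexive Spaces

The restriction of $P$ to $\{w>0\}$ is equivalent to $\Pi$. Hence a property that holds a.s. for finite samples from $\Pi$ also holds a.s. for the draws of positive weight in (1.2). For this reason the examples below work for every $P$.

Both constructions use James's triangular system [7], with the functionals chosen weak\* null.

**3.1 Lemma:** *If $X$ is not reflexive, there are bounded sequences $\{y_j\}\subset X$ and $\{h_k\}\subset X^*$ such that $h_k(y_j)=1$ for $k\le j$, $h_k(y_j)=0$ for $k>j$, and $h_k(x)\to0$ for every $x\in X$.*

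**Proof:** Take $z\in X^{**}$ with $\operatorname{dist}(z,X)>1$ and a dense sequence $\{x_k\}$ in $X$. At step $k$, let $F$ be the span of $x_1,\dots,x_k,y_1,\dots,y_{k-1}$. The norm of $z$ on $F^\perp$ equals $\operatorname{dist}(z,F)>1$. So there is $h_k\in F^\perp$ with $\|h_k\|\le1$ and $z(h_k)=1$. Helly's lemma gives $y_k\in X$ with $\|y_k\|\le\|z\|+1$ and $h_l(y_k)=z(h_l)=1$ for $l\le k$. ∎

**3.2 Proposition:** *Let $X$ be nonreflexive and $0<\varepsilon<1$. There are an equivalent norm, a compact subset $K$ of a finite dimensional subspace, and a probability measure $\Pi$ with support $K$, such that for this norm*

(i) *every finite subset of $K$ lies in a closed ball of radius one;*

(ii) *every closed ball of radius one has $\Pi$-measure at most $\varepsilon$.*

**Proof:** Fix an integer $M\ge2/\varepsilon$, a subspace $E$ of dimension $2M$, and a bounded projection $T$ of $X$ onto $E$. Identify $E$ with $(\mathbb R^2)^M$. Let $\langle\cdot,\cdot\rangle$ be its usual inner product, and put $|x|=\sum_{i\le M}|x_i|_2$.

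Let $K_i$ be the closed first-quadrant arc of the unit circle in the $i$th plane. Put $K=\bigcup K_i$, and let $\Pi$ be normalized arc length on $K$. For $\theta,\xi\in K$ we have $0\le\langle\theta,\xi\rangle\le1$, and the value one occurs only for $\xi=\theta$.

For each $m\ge1$ cut $K$ into at least $m^2/\varepsilon$ closed arcs of equal length, and form all unions of $m$ of them. List these sets, for all $m$, as $G_1,G_2,\dots$. Then $\Pi(G_j)\le\varepsilon$ and $\Pi(G_j)\to0$, and every finite subset of $K$ lies in some $G_j$.

Apply Lemma 3.1 to the nonreflexive space $\ker T$, and extend each $h_k$ by zero on $E$. The functionals $e_j^*=h_j-h_{j+1}$ satisfy

$$e_j^*(y_l)=\delta_{jl},\qquad\sum_je_j^*(x)=h_1(x)\quad\text{for all }x\in X.$$

Let $B_0$ be a ball about the origin on which $|Tx|\le1/4$ and $\sup_k|h_k(x)|\le1/4$. Define

$$U=\overline{\operatorname{conv}}\Big(B_0\cup\{\pm(\xi-y_j):\ j\ge1,\ \xi\in G_j\}\Big).$$

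This is a bounded symmetric closed convex neighbourhood of the origin, so it is the unit ball of an equivalent norm. Since $G_j\subset y_j+U$, statement (i) holds.

To prove (ii), fix $a\in X$ and put $b=Ta$. Suppose first that $b\ne0$. We have $|Tx|\le1$ on $U$. So if $\theta\in K_i\cap(a+U)$, then

$$1\ge|\theta-b|\ge1+|b|-2|b_i|_2 ,$$

that is, $|b_i|_2\ge|b|/2$. This holds for at most two indices $i$, and so $\Pi(a+U)\le2/M\le\varepsilon$.

Suppose now that $b=0$. For every $\theta\in K$,

$$2\langle\theta,Tx\rangle+h_1(x)\le1\qquad\text{for all }x\in U.\tag{3.3}$$

Indeed the left side is $2\langle\theta,\xi\rangle-1$ at $\xi-y_j$, it is $1-2\langle\theta,\xi\rangle$ at $y_j-\xi$, and it is at most $3/4$ on $B_0$.

Next let $\theta\in K\setminus G_j$, and put $\eta=1-\max_{\xi\in G_j}\langle\theta,\xi\rangle\in(0,1]$. Then

$$\langle\theta,Tx\rangle-\eta\,e_j^*(x)\le1\qquad\text{for all }x\in U.\tag{3.4}$$

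Here the left side is $\langle\theta,\xi\rangle+\eta\delta_{jl}\le1$ at $\xi-y_l$ with $\xi\in G_l$. It is nonpositive at $y_l-\xi$, and at most $3/4$ on $B_0$.

Assume that $a+U$ contains a point $\theta$ of $K$. Taking $x=\theta-a$ in (3.3) gives $h_1(a)\ge1$. Hence $e_j^*(a)>0$ for some $j$, which depends only on $a$. If $a+U$ contained a point of $K\setminus G_j$, then (3.4) would give $e_j^*(a)\le0$. Therefore $K\cap(a+U)\subset G_j$, and $\Pi(a+U)\le\varepsilon$. ∎

**3.5 Remark:** For the 0–1 loss of radius one, this example has $\inf f_n=0$ for all $n$ a.s., while $v\ge1-\varepsilon$. The same happens for every quadrature rule with finitely many nodes in $K$.

Moreover the balls selected by the Monte Carlo method have posterior probability tending to zero a.s. To see this, note that the draws of positive weight eventually meet three of the arcs $K_i$. From then on every minimizer $a$ of $f_n$ has $Ta=0$, and $K\cap(a+U)$ lies in a set $G_j$ containing these draws. Each fixed $G_j$ eventually fails to contain them, and $\Pi(G_j)\to0$.

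**3.6 Remark:** With $1/2$ in place of $\varepsilon$, the norm in Proposition 3.2 can be taken arbitrarily close to the given one.

Choose $u\in X$ and $\varphi\in X^*$ with $\|u\|=\|\varphi\|=\varphi(u)=1$. Apply the proposition in $\ker\varphi$ with $\varepsilon=1/2$. Given $0<\eta<1$, rescale $U$, $K$ and $\Pi$ so that $U\subset\eta B_X$, where $B_X$ is the given unit ball. Put

$$U'=\overline{\operatorname{conv}}\big((1-\eta)B_X\cup(u+U)\cup(-u+U)\big).$$

Then $(1-\eta)B_X\subset U'\subset(1+\eta)B_X$. Also $|\varphi|\le1$ on $U'$, and $U'\cap\{\varphi=\pm1\}=\pm u+U$.

Let $\Pi'$ be the average of the translates of $\Pi$ by $u$ and $-u$. Every finite subset of its support lies in a translate of $U'$. If $\varphi(a)\ne0$, then $a+U'$ misses one of the sets $\pm u+K$. If $\varphi(a)=0$, then $\Pi'(a+U')=\Pi(a+U)$. In both cases $\Pi'(a+U')\le1/2$.

The second construction shows that rapid growth of $\Phi$ has the same effect as a jump.

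**3.7 Proposition:** *Let $X$ be nonreflexive and suppose that* R2 *fails. There are an equivalent norm and a discrete $\Pi$ satisfying* (1.4) *such that $\limsup\inf f_n<v$ a.s. for every $P$.*

**Proof:** The function $\Phi$ is unbounded, so there is $\rho\ge2$ with

$$\Delta=\Phi(2\rho-\tfrac12)-\Phi(2\rho-2)>0.$$

The ratio $\Phi(t+\frac14)/(1+\Phi(t))$ is unbounded on $[2,\infty)$, since otherwise four iterations would give R2. We can therefore choose $t_k\ge2$, for $k\ge2$, so that the numbers $p_k=1/\Phi(t_k+\frac14)$ satisfy

$$\sum_{k\ge2}p_k\,(1+\Phi(t_k))<\tfrac12\min\{1,\Delta\}.$$

Put $p_1=1-\sum_{k\ge2}p_k>1/2$.

Take $y_j$ and $h_k$ from Lemma 3.1. With $c=\sup\|y_j\|$ and $g_k=h_1-h_k$, define the equivalent norm

$$N(x)=\max\Big\{\frac{\|x\|}{4c},\ 2|h_1(x)|,\ \sup_{k\ge2}|g_k(x)|\Big\}.$$

Let $\Pi$ give mass $p_1$ to $\xi_1=\rho y_1$, and mass $p_k$ to $\xi_k=t_k(y_k-y_{k-1})$ for $k\ge2$. For $k,l\ge2$ we have

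$$h_1(\xi_1)=g_l(\xi_1)=\rho,\qquad h_1(\xi_k)=0,\qquad g_l(\xi_k)=-t_k\delta_{lk},\qquad g_l(y_j)=1_{\{l>j\}}.$$

It follows that

$$N(y_j-\xi_1)=2\rho-2,\qquad N(\xi_k)=N(y_j-\xi_k)=t_k\quad(j\ge k\ge2).$$

In particular $f(0)<\infty$, so (1.4) holds. A finite sample contains only finitely many atoms. Evaluating $f_n$ at $y_j$, with $j$ larger than their indices, and using the strong law, we obtain a.s.

$$\limsup\inf f_n\le p_1\Phi(2\rho-2)+\sum_{k\ge2}p_k\Phi(t_k)<p_1\Phi(2\rho-\tfrac12).$$

It remains to show that $f(a)\ge p_1\Phi(2\rho-\frac12)$ for every $a\in X$. If $h_1(a)\le\frac14$, this follows from $N(\xi_1-a)\ge2\rho-\frac12$. If $h_1(a)>\frac14$, then $g_k(a)\to h_1(a)$, so for all large $k$

$$N(a-\xi_k)\ge t_k+g_k(a)\ge t_k+\tfrac14 .$$

Each such $k$ contributes at least one to $f(a)$, and thus $f(a)=\infty$. ∎

We can now answer the question of Section 1.

**3.8 Theorem:** *Let $X$ be a real separable Banach space and let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing and lower semicontinuous. The following are equivalent.*

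(a) *For every equivalent norm, every $\Pi$ and every $P$ with $\Pi\ll P$, the convergence* (1.3) *holds.*

(b) *For every equivalent norm and every $\Pi$ satisfying* (1.4), *the convergence* (1.3) *holds for at least one $P$.*

(c) *$X$ is reflexive, or $\Phi$ satisfies* R1 *and* R2.

**Proof:** Theorem 2.4 shows that (c) implies (a), and (a) implies (b) trivially.

Suppose that (c) fails, so that $X$ is not reflexive. If R2 fails, Proposition 3.7 contradicts (b). If R1 fails, there is $r>0$ with $\Phi_+(r)>\Phi(r)$. Choose $\varepsilon>0$ with $(1-\varepsilon)\Phi_+(r)>\Phi(r)$. Take the norm of Proposition 3.2 and dilate its measure by the factor $r$. Then, for every $P$, a.s.

$$\limsup\inf f_n\le\Phi(r)\lim\frac1n\sum_{i\le n}w(\theta_i)=\Phi(r)<(1-\varepsilon)\Phi_+(r)\le v .$$

Finally translate the measure so that its support contains the origin. The support is bounded and $\Pi(\|\theta\|<r)>0$, so (1.4) holds. This contradicts (b). ∎

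## 4. Monte Carlo Approximations under a Given Norm

For a fixed norm, consider the condition

$$\sup_{a\in X}\Pi\{\theta:\ \|a-\theta\|\le\|z-\theta\|\}=1\quad\text{for every }z\in X^{**}\text{ and every }\Pi.\tag{4.1}$$

For finitely supported $\Pi$, this is the intersection property that characterizes the existence of generalized centres [15]. The full condition is necessary and sufficient for convergence once a sequence of further parameters is allowed. Write $X\oplus_1\ell_1$ for the product space with the sum norm.

**4.2 Theorem:** *The following are equivalent.*

(a) *$X$ satisfies* (4.1).

(b) *In both $X$ and $X\oplus_1\ell_1$,* (1.3) *holds for every $\Pi$, every $P$ and every $\Phi$ satisfying* R2.

(c) *In $X\oplus_1\ell_1$,* (1.3) *holds for every $\Pi$ and every 0–1 loss, with $P=\Pi$.*

**Proof:** Assume (a), and let $z\in X^{**}$ have $f(z)<\infty$. Apply (4.1) to $(\Pi+\delta_0)/2$. This gives $a_k\in X$ with

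$$\|a_k\|\le\|z\|,\qquad\Pi(\|a_k-\theta\|>\|z-\theta\|)\to0.$$

The losses of the $a_k$ are dominated by $\Phi(\|z-\theta\|+2\|z\|)$, which is integrable by R2. Hence $\limsup f(a_k)\le f(z)$. So $v=v^{**}$, and Theorem 2.3 applies. The space $X\oplus_1\ell_1$ also satisfies (4.1): use (4.1) in the first component and a norm-one projection of $\ell_1^{**}$ onto $\ell_1$ in the second. This proves (b), which clearly implies (c).

Suppose that (a) fails for some $z$, and write $\psi=\|z-\cdot\|$. After conditioning on a large ball, we obtain a bounded random vector $\theta$ in $X$ and $\eta>0$ such that

$$\Pr\{\|a-\theta\|>\psi(\theta)\}\ge\eta\qquad\text{for all }a\in X.$$

Choose $r$ so that $s=r-\psi(\theta)\ge1$ a.s. Let $\xi=(2^{-j}\sigma_j)_{j\ge1}$, where the $\sigma_j$ are independent fair signs, independent of $\theta$. Let $\Pi$ be the law of $(\theta,s\xi)$, and use the 0–1 loss of radius $r$.

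For every $b\in\ell_1$ we have $\|b-s\xi\|+\|b+s\xi\|\ge2s$. By symmetry, $\|b-s\xi\|\ge s$ with conditional probability at least $1/2$ given $\theta$. Thus every action $(a,b)$ has risk at least $\eta/2$.

In a sample $(\theta_i,s_i\xi_i)$, $i\le n$, there is a.s. an index $j$ at which all $n$ signs are positive. Let $b=2^{-j}e_j$, where $e_j$ is the $j$th unit vector. Then $\|b-s_i\xi_i\|=s_i-2^{-j}$ for every $i$. Lemma 2.1 provides $a\in X$ with $\|a-\theta_i\|\le\psi(\theta_i)+2^{-j}$ for every $i$. The ball of radius $r$ about $(a,b)$ contains the sample. So $\inf f_n=0$ a.s., and (c) fails. ∎

**4.3 Corollary:** *Let $X=C_0(D)$ with the supremum norm, where $D$ is a second countable locally compact Hausdorff space. This includes $C[0,1]$ and $c_0$. Then* (1.3) *holds for every $\Pi$, every $P$ and every $\Phi$ satisfying* R2.

**Proof:** By tightness, it is enough to find, for $z\in X^{**}$ and a nonempty compact $K\subset X$, a point $a$ with $\|a-\theta\|\le\psi(\theta)=\|z-\theta\|$ on $K$. This is a classical intersection property [11]. The functions

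$$l(t)=\max_{\theta\in K}\,(\theta(t)-\psi(\theta)),\qquad u(t)=\min_{\theta\in K}\,(\theta(t)+\psi(\theta))$$

are continuous. They satisfy $l\le u$, because $\|\theta-\theta'\|\le\psi(\theta)+\psi(\theta')$. The function $a=\max\{l,\min\{0,u\}\}$ lies between them. It belongs to $C_0(D)$, since $|a(t)|\le\max_{\theta\in K}|\theta(t)|$. ∎

A single linear constraint on the parameter can destroy the convergence, both in $c_0$ and in $\ell_1$. Hyperplanes of these spaces are known sources of finite sets without centres [1], [16], and the next two examples build on that idea.

**4.4 Example:** Arrange the coordinates of $c_0$ in blocks $(x_{k1},x_{k2},x_{k3})$, $k\ge1$. For bounded sequences put

$$\lambda(x)=\sum_k4^{-k}(x_{k1}+x_{k2}+x_{k3}),$$

and let $X=c_0\cap\ker\lambda$ with the supremum norm. Under $\Pi$ let the blocks be independent, the $k$th being $2^{-k}$ times a uniformly random arrangement of $(2,-1,-1)$. Use the 0–1 loss of radius $r=6/7$.

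The sequence $m_{ki}=2^{1-k}-r$ satisfies $\lambda(m)=0$ and does not tend to zero. Since the coefficients of $\lambda$ are positive, every $a\in X$ has a coordinate with $a_{ki}<m_{ki}$. With probability $1/3$ we have $\theta_{ki}=2^{1-k}$, and then $\|a-\theta\|>r$. Thus $v\ge1/3$.

For a finite sample from $\Pi$, let $l$ be its coordinatewise maximum minus $r$, and $u$ its coordinatewise minimum plus $r$. Then $l\le u$ and $u>0$, and $l\le0$ outside the first block. Almost surely all sample points agree in some block, so $\lambda(l)<\lambda(m)=0$.

A sufficiently long truncation $a'$ of $l$ therefore satisfies $l\le a'\le u$ and $\lambda(a')<0$. The finitely supported sequence $a''=l^+$ satisfies $l\le a''\le u$ and $\lambda(a'')\ge0$. Some convex combination of $a'$ and $a''$ lies in $X$, and it is within $r$ of every sample point. Hence $\inf f_n=0$ for all $n$ a.s., for every $P$.

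**4.5 Example:** Let $\mu_j=1-1/j$ and

$$Y=\Big\{x\in\ell_1:\ \tfrac16(x_1+x_2+x_3)+\sum_{j\ge4}\mu_jx_j=0\Big\}.$$

Put $e=e_1+e_2+e_3$ and $\xi_i=3e_i-e\in Y$ for $i=1,2,3$. For $a\in Y$, with $s=a_1+a_2+a_3$,

$$\frac13\sum_{i=1}^3\|a-\xi_i\|\ge3+\frac{|s+3|}3+\sum_{j\ge4}|a_j|>\frac72 .$$

The last inequality is clear for $s=0$. For $s\ne0$ it follows from $\sum_{j\ge4}|a_j|>|s|/6$.

On the other hand, the points $-e+e_j/(2\mu_j)$, $j\ge4$, belong to $Y$ and lie at distance $3+1/(2\mu_j)$ from each $\xi_i$. A weak\* cluster point $z\in Y^{**}$ has $\|z-\xi_i\|\le7/2$ for $i=1,2,3$. So $Y$ violates (4.1). By Theorem 4.2, (1.3) fails for a 0–1 loss in $Y\oplus_1\ell_1$, which is isometric to a hyperplane of $\ell_1$.

**4.6 Remark:** For discontinuous $\Phi$, either bound in Theorem 2.3 can be the limit when $v^{**}<v$. In Example 4.4 the limit is $v^{**}=0$. Take instead the uniform law on $\xi_1,\xi_2,\xi_3$ in $Y$, with the 0–1 loss of radius $7/2$. Again $v^{**}=0<v$, but now the limit is $v$, because the weighted empirical measures converge in total variation. This is why the proof of Theorem 4.2 uses the summand $\ell_1$. We do not know whether convergence in $X$ alone, for all posteriors and all $\Phi$ satisfying R2, implies (4.1).
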